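\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\One}[1]{\mathbf{1}(#1)}
\newcommand{\whp}{\textit{whp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bs}{B_{\mathrm{sch}}}
\newcommand{\Ba}{B_{\mathrm{ad}}}
\newcommand{\Ts}{T_{\mathrm{sch}}}
\newcommand{\Ta}{T_{\mathrm{ad}}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{Optimal Buffers for Streaming Graph Partitioning\\ in the Planted Partition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
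A streaming graph partitioner reads the vertices once and places each of them permanently on one of $k$ machines. It may postpone decisions by holding vertices in a buffer. Tsourakakis \cite{Tso14} showed that a buffer of $\log^{6+\delta}n$ vertices suffices to recover a dense planted partition exactly when the gap $p-q$ is $\omega(1/\log n)$.

We find the smallest buffer that permits exact recovery, with its leading constant, for vanishing gaps down to the offline recovery threshold. Let $\theta=(p-q)^2/(p(1-p))$. If the graph is dense and only edges to earlier vertices are visible, the answer is $(k+o(1))\theta^{-1}\log(1/\theta)$. It is four times larger if the postponed positions are fixed in advance. If whole adjacency lists are visible, no buffer is needed exactly when $n\theta^2\to\infty$. When $n\theta^2\to0$ there is again a sharp threshold, of order $(n\theta^2)^{-1}\log(1/(n\theta^2))$. The results extend to sparse graphs. The algorithms run in polynomial time, and the lower bounds allow unlimited time and memory.
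\end{abstract}

\section{Introduction}

Graphs too large for one machine are stored on many, and the cost of computing on them depends on how the vertices are distributed. One wants parts of equal size with few edges between them. In the streaming model of Stanton and Kliot \cite{SK12}, the partition is built while the graph is loaded, and a vertex sent to a machine stays there. The early decisions are the hardest, because little of the graph is known when they are made. Practical partitioners therefore keep some vertices in a buffer, either in fixed batches \cite{FS21} or according to a priority computed from the data \cite{HSS23,BCFS26}.

The planted partition model is the usual setting for an average case analysis of this problem. It has $k$ hidden clusters of equal size, with edge probability $p$ inside a cluster and $q<p$ across clusters. For $p,q=\Theta(1)$, the main theorem of Tsourakakis \cite{Tso14} recovers all clusters with high probability (\whp) if $p-q=\omega(1/\log n)$. His algorithm postpones the first $\log^{6+\delta}n$ vertices and classifies the rest by counting walks of length two. Later algorithms for clustering with a faulty oracle \cite{PZ21} can be read as partitioners with a buffer of $O(\log n/(p-q)^2)$ vertices. This leaves open how many decisions have to be postponed, and whether it helps to choose them from the data. We answer both questions.

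{\bf Summary of our contributions.} Write $\theta=(p-q)^2/(p(1-p))$. In a \emph{backward} stream a vertex comes with its edges to earlier vertices, which is all that the algorithm of \cite{Tso14} uses. In an \emph{incidence} stream it comes with all its edges. A buffer is \emph{scheduled} if the deadlines for the decisions are fixed in advance, and \emph{adaptive} in general.

\begin{itemize}
\item We prove a sharp threshold for the buffer size, for both kinds of stream and both kinds of buffer (Theorem~\ref{thm:main}). Above it an efficient algorithm succeeds \whp, and below it every algorithm fails \whp. The theorem covers sparse graphs and reaches the offline recovery threshold, which for dense graphs is a gap of order $\sqrt{\log n/n}$. Table~\ref{tab} gives the values for dense graphs.

\item In the range $p-q=\omega(1/\log n)$ of \cite{Tso14}, and using only backward edges, the buffer falls from $\log^{6+\delta}n$ to $o(\log^2n\log\log n)$. The running time falls from $O(n\log^7n)$ to $o(n\log^3n)$.

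\item In an incidence stream, recovery without a buffer is possible if and only if $n\theta^2\to\infty$ (Theorem~\ref{thm:zero}). The algorithm does not need a random order. Tsourakakis compared counts of walks of constant length and obtained his best sufficient gap, $(\log n/n)^{1/4}$, at length two. We remove the logarithm and show that no bufferless rule of any kind does better.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\hline
Stream & Gap & Adaptive & Scheduled\\
\hline
backward & above the offline threshold, $o(1)$ & $\frac{k}{\theta}\log\frac1\theta$ & $\frac{4k}{\theta}\log\frac1\theta$\\
incidence & $\sqrt{\log n/n}\ll p-q\ll n^{-1/4}$ & $\frac{k^3}{n\theta^2}\log\frac1{n\theta^2}$ & $\frac{4k^3}{n\theta^2}\log\frac1{n\theta^2}$\\
incidence & $p-q\gg n^{-1/4}$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{\label{tab}The smallest buffer for exact recovery, up to a factor $1+o(1)$, when $p$ and $q$ are bounded away from $0$ and $1$.}
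\end{table}

{\bf Structure of the paper.} Section~\ref{sec:related} covers earlier work and the tools we use. Section~\ref{sec:alg} contains the theorems, the algorithms and the matching lower bounds. Section~\ref{sec:concl} lists open problems.

\section{Related Work}
\label{sec:related}

Section~\ref{sec:existing} describes the closest results and the sources of the ideas we borrow. Section~\ref{sec:prelim} records three standard inequalities.

\subsection{Existing Work}
\label{sec:existing}

\spara{Streaming balanced graph partitioning.} Greedy one-pass heuristics were developed in \cite{SK12,TGRV14}. Stanton \cite{Sta14} proved that one of them recovers a planted partition when $p/q$ is large, and Tsourakakis \cite{Tso14} allowed a vanishing gap. We keep his idea of reaching the classified vertices through walks of length two. The batches of Faraj and Schulz \cite{FS21} form a scheduled buffer. \textsc{Cuttana} \cite{HSS23} and BuffCut \cite{BCFS26} use adaptive buffers. The partition quality of these three systems is evaluated experimentally.

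\spara{Planted partition model.} Early offline algorithms are due to Condon and Karp \cite{CK01} and McSherry \cite{McS01}. The sharp offline threshold for exact recovery was found in \cite{ABH16,MNS15,AS15}. From those works we take the plan of computing a rough partition from part of the data and refining it with the rest. Our rough partition follows the semidefinite programming method of Gu\'edon and Vershynin \cite{GV16}. Our scores amount to one or two rounds of belief propagation \cite{DKMZ11}.

\spara{Clustering a sample first.} Algorithms for clustering with a faulty oracle \cite{MS17,LMT20,PZ21} cluster a random sample and extend the result by majority votes. For $p+q=1$ and constant $k$, Peng and Zhang \cite{PZ21} use a sample of $O(\theta^{-1}\log n)$ vertices. This gives the best earlier buffer bound we know for exact recovery from a backward stream. Theorem~\ref{thm:main} replaces $\log n$ by $\log(1/\theta)$, finds the constant and proves it optimal. In an incidence stream our buffer is smaller than theirs by a factor $\Omega(n\theta)$.

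\spara{Clustering from a few adjacency lists.} For $p/q$ a constant greater than one, Yun, Lelarge and Prouti\`ere \cite{YLP14} showed that $t$ vertices can be clustered with $o(t)$ errors from their adjacency lists exactly when $n\theta^2t\to\infty$. They derived streaming algorithms that work in blocks and misclassify a vanishing fraction of the vertices. In the closely related bipartite block model, $t$ rows are recovered exactly when $n\theta^2t\ge C\log t$ \cite{NST19,BT22}, and the error exponent is known up to a constant factor \cite{BT22}. These results anticipate the order of our scheduled threshold for incidence streams. Its constant for $k=2$ in Table~\ref{tab} is the analogue of Ndaoud's threshold for two Gaussians \cite{Nda22}. Like these works and \cite{FP16}, we start from a Gram matrix with its diagonal removed.

\spara{Testing with the option to wait.} The error of a forced decision is governed by the Chernoff information \cite{Che52}. A test that may wait or abstain can attain the Kullback--Leibler exponent \cite{Wal45,For68}. This classical contrast lies behind the difference between our two kinds of buffer.

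\subsection{Theoretical Preliminaries}
\label{sec:prelim}

For a $T\times T$ matrix $M$, let $\|M\|=\max_{x,y\in[-1,1]^T}x^\top My$, and let $\|M\|_F$ be the Frobenius norm.

\begin{fact}[Hoeffding \cite{Hoe63}]
\label{fact:hoef}
If $\xi$ is binomial or hypergeometric with $t$ draws, then $\Prob{|\xi-\E\xi|\ge t^{2/3}}\le2\exp(-2t^{1/3})$.
\end{fact}

\begin{fact}[Grothendieck's inequality, see \cite{GV16}]
\label{fact:groth}
If $\Gamma$ is positive semidefinite with unit diagonal, then $|\langle M,\Gamma\rangle|\le2\|M\|$ for every $M$.
\end{fact}

\begin{fact}
\label{fact:rows}
If a random $T\times T$ matrix $M$ has independent rows $M_u$, then
\[
\E\|M\|\le T\max_{u,\;y\in\{\pm1\}^T}\big(\E\langle M_u,y\rangle^2\big)^{1/2}+4\big(T\,\E\|M\|_F^2\big)^{1/2}.
\]
\end{fact}

\begin{proof}
We have $\|M\|=\max_y\sum_u|\langle M_u,y\rangle|$. Let $\sigma_u$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT91} give
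\[
\E\|M\|\le\max_y\sum_u\E|\langle M_u,y\rangle|+4\,\E\max_y\Big|\sum_u\sigma_u\langle M_u,y\rangle\Big|.
\]
The last maximum equals $\sum_v|\sum_u\sigma_uM_{uv}|$. Apply Cauchy--Schwarz to both terms.
\end{proof}

\section{Proposed Algorithms}
\label{sec:alg}

Sections~\ref{sec:notation} and~\ref{sec:model} set up the problem. Section~\ref{sec:results} states the theorems and proves four lemmas about scores. The algorithms are in Sections~\ref{sec:zero} and~\ref{sec:buffered}, and the lower bounds are in Section~\ref{sec:lower}.

\subsection{Notation}
\label{sec:notation}

The graph has vertex set $V$, with $|V|=n$, and adjacency matrix $A$. Unless stated otherwise, the vertices arrive in uniformly random order. In the analysis we name them $1,\dots,n$ by arrival time.

A partitioner assigns each vertex irrevocably to one of $k$ machines, at or after its arrival. It has an \emph{adaptive buffer of size $B$} if at most $B$ arrived vertices are unassigned after each arrival has been processed. It has a \emph{scheduled buffer of size $B$} if for each $t$ there is a set of at least $t-B$ positions in $[t]$, chosen before the stream starts, that it must have assigned by time $t$. Postponing the first $B$ vertices as in \cite{Tso14}, a sliding window, and fixed batches are all scheduled. The buffer size counts postponed decisions and places no limit on memory.

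As in \cite{Tso14}, an adjacency test or an arithmetic operation costs unit time. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $e_1,\dots,e_k$ are the unit vectors of $\mathbb R^k$. We ignore rounding where it is harmless.

\subsection{Planted Partition Model}
\label{sec:model}

Fix $k\ge2$ and $\gamma\in(0,1)$. The map $\Psi:V\to[k]$ is uniformly random among those with $n/k$ vertices in each cluster. Given $\Psi$, edges are independent, with probability $p$ inside clusters and $q$ across. The partitioner knows $V,k,p,q$. It \emph{recovers} $\Psi$ if its assignment equals $\Psi$ up to renaming the machines. We let $p$ and $q$ depend on $n$, subject to
\begin{equation}
\label{eq:range}
\gamma p\le q<p\le1-\gamma,\qquad\text{and we put}\qquad\theta=\frac{(p-q)^2}{p(1-p)}\le\frac1\gamma .
\end{equation}
Implicit constants may depend on $k$, $\gamma$ and other parameters declared fixed. A set $S$ is \emph{balanced} if it has $(1+o(1))|S|/k$ vertices in each cluster.

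\spara{Beliefs and scores.} A \emph{belief} about a vertex $w$ is a probability vector $\pi$ on $[k]$. Under this belief, a vertex of cluster $a$ is adjacent to $w$ with probability
\[
r_a(\pi)=q+(p-q)\pi(a).
\]
Put $f_a(1;\pi)=r_a(\pi)$ and $f_a(0;\pi)=1-r_a(\pi)$. Given a set $W$ of \emph{witnesses} with beliefs $\pi_w$, the \emph{score} of a vertex $v\notin W$ for cluster $a$ is
\[
S_v(a)=\sum_{w\in W}\log f_a(A_{vw};\pi_w).
\]

A \emph{labeling} $\tau$ is a map from a subset of $V$ to $[k]$. Let $z(1)=\log\frac pq$ and $z(0)=\log\frac{1-p}{1-q}$. For $w$ outside the domain of $\tau$, define
\[
\ell_w^\tau(c)=\sum_{u:\,\tau(u)=c}z(A_{uw}),\qquad
\pi_w^\tau(c)=\frac{\exp\ell_w^\tau(c)}{\sum_{b}\exp\ell_w^\tau(b)} .
\]
If $\tau$ is correct and $\Psi(w)$ is uniform on $[k]$, then $\pi^\tau_w$ is the posterior law of $\Psi(w)$ given its edges to the labeled vertices. In backward streams we use labeled witnesses with beliefs $e_{\tau(w)}$, so the score is a weighted degree. In incidence streams we use the beliefs $\pi_w^\tau$, so the score weighs the walks $v,w,u$ of length two that end at labeled vertices.

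\spara{Exponents.} For $a\ne b$ and real $s$, let
\[
g^s_{ab}(\pi)=1-\sum_{x\in\{0,1\}}f_a(x;\pi)^{1-s}f_b(x;\pi)^s .
\]
Let $\pi_t$ be the belief $\pi_w^\tau$ when $\Psi(w)$ is uniform and $\tau$ correctly labels $\lfloor t/k\rfloor$ vertices of each cluster. Let $\pi_\infty=e_{\Psi(w)}$. For $t\le\infty$ define
\[
\lambda_t(s)=\E\,g^s_{12}(\pi_t),\qquad h(t)=\lambda_t(1/2),\qquad d(t)=\lambda_t'(0).
\]
Thus $h(t)$ is the expected squared Hellinger distance between $f_1(\cdot\,;\pi_t)$ and $f_2(\cdot\,;\pi_t)$, and $d(t)$ is their expected Kullback--Leibler divergence. In particular,
\[
h(\infty)=\tfrac2k\Big(1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\Big).
\]
For finite $t$, both are explicit sums of at most $(t+1)^k$ terms. To treat the two streams together, set
\[
\begin{array}{lll}
\text{backward:}&\mu=\theta,&\Lambda_t(s)=t\,\lambda_\infty(s),\\[2pt]
\text{incidence:}&\mu=n\theta^2,&\Lambda_t(s)=n\,\lambda_t(s),
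\end{array}
\]
and let $L=\log(1/\mu)$, $H(t)=\Lambda_t(1/2)$ and $D(t)=\Lambda_t'(0)$.

\subsection{Results and useful lemmas}
\label{sec:results}

\begin{theorem}
\label{thm:main}
Consider either stream. Suppose that $\mu\to0$ and $n\,h(\infty)\ge(1+\gamma)\log n$. Let
\[
\Bs=\min\{t:H(t)\ge L\},\qquad\Ba=\min\{t:D(t)\ge L\}.
\]
Both numbers are $\Theta(L/\mu)$, and the following hold for every fixed $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] There is a partitioner with a scheduled buffer of size $(1+\eps)\Bs$, and one with an adaptive buffer of size $(1+\eps)\Ba$, each of which recovers $\Psi$ \whp\ in time $O(n\theta^{-1}\log n)+\theta^{-O(1)}$.
\item[(b)] Every partitioner with a scheduled buffer of size $(1-\eps)\Bs$, or an adaptive buffer of size $(1-\eps)\Ba$, recovers $\Psi$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

For $p=\alpha\log n/n$ and $q=\beta\log n/n$, the assumption on $h(\infty)$ holds for some $\gamma$ exactly when $(\sqrt\alpha-\sqrt\beta)^2>k$. This is the offline threshold of \cite{ABH16,MNS15,AS15}.

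\begin{corollary}
\label{cor}
Suppose in addition that $p-q=o(p)$. In a backward stream, $\Ba\sim kL/\mu$. In an incidence stream with $n\theta/\log n\to\infty$, $\Ba\sim k^3L/\mu$. In both cases $\Bs\sim4\Ba$.
\end{corollary}

\begin{theorem}
\label{thm:zero}
Consider an incidence stream.
\begin{enumerate}
\item[(a)] If $n\theta^2\to\infty$, there is a partitioner with no buffer that recovers $\Psi$ \whp. It uses $O(m)$ words and $O(m)$ time per vertex, where $m=O(\min\{n,\theta^{-2}\log n\})$. The arrival order may be any function of $\Psi$.
\item[(b)] If $n\theta^2=O(1)$, every partitioner with a buffer of constant size fails with probability $\Omega(1)$, even in random order.
\end{enumerate}
\end{theorem}

Two reductions cover the remaining cases. If $\mu=\Theta(1)$, replace each entry of $A$, with probability $1-\rho$, by an independent Bernoulli$(p)$ variable. This multiplies $\theta$ by $\rho^2$. Letting $\rho\to0$ slowly in Theorem~\ref{thm:main} shows that any buffer size tending to infinity suffices. If $q=\Theta(1)$ and $p$ is close to $1$, deleting each edge with probability $1/2$ restores \eqref{eq:range}. So the bounds in the introduction apply throughout the range of \cite{Tso14}.

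We now estimate the contribution of one witness. For clusters $a\ne b$ and $c$, let $\chi$ be Bernoulli with mean $p$ if $a=c$ and mean $q$ otherwise. Put
\[
F^s_{abc}(\pi)=\E\left(\frac{f_b(\chi;\pi)}{f_a(\chi;\pi)}\right)^s,\qquad
G_{abc}(\pi)=\E\log\frac{f_b(\chi;\pi)}{f_a(\chi;\pi)} .
\]
At the uniform belief, $F^s_{abc}=1$. Averaging the law of $\chi$ over $c\sim\pi$ gives $f_a(\cdot\,;\pi)$, so
\begin{equation}
\label{eq:avg}
\sum_c\pi(c)F^s_{abc}(\pi)=1-g^s_{ab}(\pi).
\end{equation}

\begin{lemma}
\label{lem:calc}
(a) For fixed $s$, the first and second derivatives of $F^s_{abc}$ and $G_{abc}$ in $\pi$ are $O(\theta)$. In particular, $F^s_{abc}=1+O(\theta)$.

(b) Uniformly in $\pi$ and $|s|\le1$, we have $-\partial_s^2g^s_{ab}(\pi)=\Theta(1)\,\theta\,(\pi(a)-\pi(b))^2$. If $p-q=o(p)$, the factor $\Theta(1)$ is $1+o(1)$.
\end{lemma}

\begin{proof}
Put $x=r_a(\pi)$ and $y=r_b(\pi)$, which lie in $[q,p]$. Both functions in (a) have the form
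\[
\rho\,\phi\Big(\frac yx\Big)+(1-\rho)\,\phi\Big(\frac{1-y}{1-x}\Big),
\]
where $\rho\in\{p,q\}$ and $\phi$ is a power or the logarithm. Any ratio of two of $\rho,x,y$, or of two of $1-\rho,1-x,1-y$, lies in $[\gamma,1/\gamma]$ and equals $1+O((p-q)/p)$. The derivative in $y$ is
\[
\frac\rho x\,\phi'\Big(\frac yx\Big)-\frac{1-\rho}{1-x}\,\phi'\Big(\frac{1-y}{1-x}\Big).
\]
Each term is $\phi'(1)+O((p-q)/p)$, so the difference is $O((p-q)/p)$. The same holds for the derivative in $x$. The second derivatives in $(x,y)$ are $O(1/p)$. Each differentiation in $\pi$ contributes a further factor $p-q$, which proves (a).

For (b), note that
\[
-\partial_s^2g^s_{ab}=x^{1-s}y^s\log^2\frac yx+(1-x)^{1-s}(1-y)^s\log^2\frac{1-y}{1-x}.
\]
This is $\Theta(1)\,(x-y)^2\big(\frac1p+\frac1{1-p}\big)$, and the factor is $1+o(1)$ when $p-q=o(p)$.
\end{proof}

Since $g^0_{ab}=g^1_{ab}=0$, part (b) gives
\begin{equation}
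\label{eq:g}
g^s_{ab}(\pi)=\Theta(1)\,\frac{s(1-s)}2\,\theta\,(\pi(a)-\pi(b))^2\qquad(0\le s\le1),
\end{equation}
again with factor $1+o(1)$ if $p-q=o(p)$. In particular $h(\infty)$ and $d(\infty)$ are $\Theta(\theta)$.

The next lemma shows that changing a small fraction of the labels has a small effect relative to $\theta^2t$. This is the scale of the information carried by one witness.

\begin{lemma}
\label{lem:stable}
Fix $\Psi$, and let $\theta t=O(1)$ and $\delta\le2$. Let $\tau,\tau'$ be fixed labelings of at most $t$ vertices each, not including $w$. Suppose they disagree on at most $\delta t$ vertices, counting vertices labeled by only one of them. If the first and second derivatives of $F$ are $O(\theta)$, then
\[
\E|\pi_w^\tau-\pi_w^{\tau'}|^2=O(\delta\theta t),\qquad
\big|\E F(\pi_w^\tau)-\E F(\pi_w^{\tau'})\big|=O(\sqrt\delta\,\theta^2t).
\]
Taking $\tau'$ empty gives $\E F^s_{abc}(\pi_w^\tau)=1+O(\theta^2t)$.
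\end{lemma}

\begin{proof}
We have $\E z(A_{uw})^2=O(\theta)$. The mean of $z(A_{uw})$ is, up to sign, a Kullback--Leibler divergence between Bernoulli$(p)$ and Bernoulli$(q)$, so it is also $O(\theta)$. Write $\ell=\ell_w^\tau$ and $\ell'=\ell_w^{\tau'}$. By independence and $\theta t=O(1)$,
\[
\E|\ell|^2+\E|\ell'|^2=O(\theta t),\qquad|\E(\ell-\ell')|=O(\delta\theta t),\qquad\E|\ell-\ell'|^2=O(\delta\theta t).
\]
The map from $\ell$ to $\pi$ has bounded first and second derivatives, which gives the first claim. Its composition $\Phi$ with $F$ has first and second derivatives $O(\theta)$. Hence
\[
\Phi(\ell)-\Phi(\ell')=\langle\nabla\Phi(0),\ell-\ell'\rangle+O(\theta)\,(|\ell|+|\ell'|)\,|\ell-\ell'| .
\]
Take expectations and apply Cauchy--Schwarz to the last term.
\end{proof}

\begin{lemma}
\label{lem:growth}
Fix $K$, and let $\Psi(w)$ be uniform on $[k]$.
\begin{enumerate}
\item[(a)] If $\tau$ correctly labels $t_c$ vertices of each cluster $c$, and $\sum_ct_c\le K/\theta$, then $\E g_{ab}^{1/2}(\pi_w^\tau)=\Omega(\theta^2(t_a+t_b))$.
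\item[(b)] For $t\le K/\theta$, both $h(t+k)-h(t)$ and $d(t+k)-d(t)$ are $\Theta(\theta^2)$.
\item[(c)] For all $t$, $|h(\infty)-h(t)|\le O(\theta)\,e^{-\Omega(\theta t)}$, with constants independent of $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reveal the entries $A_{uw}$ one at a time. The belief $\pi$ is then a martingale. If the next vertex $u$ is in cluster $c$, then $A_{uw}$ is conditionally Bernoulli with mean $r_c=r_c(\pi)$, and Bayes' rule changes $\pi(a)$ by
\begin{equation}
\label{eq:step}
\pi(a)\big(\One{a=c}-\pi(c)\big)\cdot\frac{(p-q)(A_{uw}-r_c)}{r_c(1-r_c)} .
\end{equation}
The fraction has conditional variance $\Theta(\theta)$. During the first $O(1/\theta)$ steps, $\E|\ell|^2=O(1)$. So at each such step, all coordinates of $\pi$ are $\Omega(1)$ with probability at least $1/2$. Each increment of $\pi$ therefore has mean square $\Theta(\theta)$.

(a) If $c\in\{a,b\}$, the increment of $\pi(a)-\pi(b)$ is the fraction in \eqref{eq:step} times a coefficient of absolute value at least $\pi(a)\pi(b)$. Martingale increments are orthogonal, so $\E(\pi(a)-\pi(b))^2=\Omega(\theta(t_a+t_b))$. Now use \eqref{eq:g}.

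(b) By symmetry, $h(t)$ and $d(t)$ have the form $\E\Phi(\pi_t)$, where $\Phi$ is the average over ordered pairs $a\ne b$ of
\[
r_a\,\phi\Big(\frac{r_b}{r_a}\Big)+(1-r_a)\,\phi\Big(\frac{1-r_b}{1-r_a}\Big),
\]
with $\phi(x)=1-\sqrt x$ and $\phi(x)=-\log x$ respectively. Differentiate twice in a direction $\xi$ with $\sum_c\xi_c=0$. The second term contributes a nonnegative amount that is $O(\theta|\xi|^2)$. The first contributes
\[
(p-q)^2\,\phi''\Big(\frac{r_b}{r_a}\Big)\frac{r_b^2}{r_a}\Big(\frac{\xi_a}{r_a}-\frac{\xi_b}{r_b}\Big)^2 ,
\]
which is also nonnegative and $O(\theta|\xi|^2)$. It is $\Omega(\theta|\xi|^2)$ when $\xi_a$ and $\xi_b$ are the largest and smallest coordinates of $\xi$, because these have opposite signs. So the second derivative of $\Phi$ is $\Theta(\theta|\xi|^2)$. By Taylor's formula and the martingale property,
\[
\E\Phi(\pi_{t+k})-\E\Phi(\pi_t)=\Theta\big(\theta\,\E|\pi_{t+k}-\pi_t|^2\big)=\Theta(\theta^2).
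\]

(c) By \eqref{eq:avg} and Lemma~\ref{lem:calc}(a), $g_{12}^{1/2}$ is $O(\theta)$-Lipschitz on the simplex. Given $\Psi(w)=c$, every $b\ne c$ satisfies
\[
\E\pi_t(b)\le\E e^{(\ell(b)-\ell(c))/2}=\big(1-\tfrac k2h(\infty)\big)^{2\lfloor t/k\rfloor}.
\]
Hence $\E|\pi_t-\pi_\infty|\le O(1)\,e^{-\Omega(\theta t)}$.
\end{proof}

\begin{lemma}
\label{lem:mgf}
Let $\theta\to0$, and fix $\Psi$ and $s$. Let $W$ be balanced, let $v\notin W$ have $\Psi(v)=a$, and put $X=S_v(b)-S_v(a)$ for some $b\ne a$.
\begin{enumerate}
\item[(a)] Let $\tau$ be a fixed labeling of $W$ with $o(|W|)$ errors, and let $\pi_w=e_{\tau(w)}$. Then $\log\E e^{sX}=-|W|\,(\lambda_\infty(s)+o(\theta))$.
\item[(b)] Let $t\to\infty$ with $\theta t=O(1)$. Let $\tau$ be a fixed labeling, with $o(t)$ errors, of a balanced set of $(1+o(1))t$ vertices outside $W\cup\{v\}$, and let $\pi_w=\pi^\tau_w$. Then $\log\E e^{sX}=-|W|\,(\lambda_t(s)+o(\theta^2t))$.
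\end{enumerate}
The error terms are uniform whenever those in the hypotheses are.
\end{lemma}

\begin{proof}
Different witnesses involve disjoint sets of pairs, and $\pi_w$ does not involve $A_{vw}$. Therefore $\E e^{sX}=\prod_{w\in W}\E F^s_{ab\Psi(w)}(\pi_w)$.

In (a), every factor is $1+O(\theta)$. So the wrong labels and the imbalance of $W$ change the logarithm by $o(\theta|W|)$. By \eqref{eq:avg}, the average of $F^s_{abc}(e_c)$ over $c$ is $1-\lambda_\infty(s)$.

In (b), every factor is $1+O(\theta^2t)$ and depends on $w$ only through $\Psi(w)$. The labeling $\tau$ disagrees on $o(t)$ vertices with a correct labeling of exactly $\lfloor t/k\rfloor$ vertices per cluster, where we add auxiliary vertices to the model if needed. By Lemma~\ref{lem:stable}, passing to that labeling changes each factor by $o(\theta^2t)$. For that labeling the belief is the posterior under a uniform $\Psi(w)$. So the average of the $k$ possible factors is $\E\sum_c\pi_t(c)F^s_{abc}(\pi_t)=1-\lambda_t(s)$. Take logarithms and use the balance of $W$.
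\end{proof}

\spara{The scale of the thresholds.} Assume the hypotheses of Theorem~\ref{thm:main}. Then $\theta\to0$ and $n\theta=\Omega(\log n)$, so $L\le\log n$ for large $n$. Both parts of the theorem become stronger as $\eps$ decreases, so we assume $\eps<\gamma/2$.

For backward streams let $\Tm=\min\{n,\,3\log n/h(\infty)\}$, and note that $\Bs\le n/(1+\gamma)+1$. For incidence streams let $\Tm=K/\theta=o(n)$. Here the constant $K$ is chosen, by Lemma~\ref{lem:growth}(c), so that $H(t)\ge(1+\gamma/2)\log n$ for all $t\ge\Tm/2$. In both cases $(1+\eps)\Bs<\Tm$. Concavity of $\Lambda_t$ gives $D\ge2H$, so $\Ba\le\Bs$.

We have $H(0)=D(0)=0$. For $t\le\Tm$, the definitions and Lemma~\ref{lem:growth}(b) give
\begin{equation}
\label{eq:incr}
H(t+k)-H(t)=\Theta(\mu),\qquad D(t+k)-D(t)=\Theta(\mu).
\end{equation}
Hence $\Bs$ and $\Ba$ are $\Theta(L/\mu)=\Theta(Le^L)$. Moreover, there is a constant $\eps'>0$ such that for large $n$,
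\begin{equation}
\label{eq:margin}
\begin{aligned}
H((1+\eps)\Bs),\ D((1+\eps)\Ba)&\ge(1+2\eps')L,\\
H((1-\eps/2)\Bs),\ D((1-\eps/2)\Ba)&\le(1-2\eps')L .
\end{aligned}
\end{equation}
Finally, $\Lambda_t(s)=\Lambda_t(1-s)$ by symmetry. Lemma~\ref{lem:calc}(b) and \eqref{eq:g} give $|\Lambda_t''|=O(H(t))$ on $[-1,1]$. So for $T=\Theta(L/\mu)$ with $T\le\Tm$, and $|s|\le1/2$,
\begin{equation}
\label{eq:taylor}
\Lambda_T(s)=sD(T)+O(s^2L),\qquad\Lambda_T(\tfrac12+s)=H(T)+O(s^2L),\qquad\Lambda_T(1)=0 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $V_t=\E(\pi_t(1)-\pi_t(2))^2$. By \eqref{eq:g}, $h(t)\sim\theta V_t/8$ and $d(t)\sim\theta V_t/2$. The backward case follows from $V_\infty=2/k$. In the incidence case, $t=\Theta(L/\mu)$ gives $\theta t=O(\log n/(n\theta))\to0$. The beliefs in \eqref{eq:step} then tend to the uniform vector in mean square, uniformly over the steps, and the fraction has variance $(1+o(1))\theta$. A step adds $(1+o(1))\theta/k^2$ to $V_t$ if $c\in\{1,2\}$, and $o(\theta)$ otherwise. Thus $V_t\sim2\theta t/k^3$, which gives $D(t)\sim4H(t)\sim\mu t/k^3$.
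\end{proof}

\subsection{Classification without a buffer}
\label{sec:zero}

When $n\theta^2\to\infty$, a single labeled vertex already makes the beliefs informative enough to place the next one. The error probability then decreases geometrically as the machines fill, which avoids the logarithmic loss of a union bound over $n$ equally difficult decisions.

\medskip\noindent
\framebox{\begin{minipage}{0.96\linewidth}
{\bf Algorithm 1.}
\begin{enumerate}
\item Draw a uniformly random set $W_0\subseteq V$ of size $m=\min\{n,\,C\theta^{-2}\log n\}$, where $C$ is a large constant.
\item Call the first $J=\lceil1/\theta\rceil$ vertices placed on each machine \emph{references}. Let $\tau$ label the current references by their machines.
\item When $v$ arrives, let $W$ be $W_0$ without $v$ and the references. Compute the scores with the beliefs $\pi_w^\tau$, and place $v$ on a machine of highest score.
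\end{enumerate}
\end{minipage}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:zero}(a)]
{\bf Correctness.} Fix $\Psi$ and the order. Since $m\theta^2\to\infty$, both $\sqrt m$ and $kJ+1$ are $o(m\theta)$. By Chebyshev's inequality we may condition on $W_0$ having $m/k+o(m\theta)$ vertices in each cluster. The same then holds for every $W$.

Until the first mistake, the references are the earliest vertices of each cluster, and $\tau$ agrees with $\Psi$ up to renaming. So it suffices to study the scores computed from these references with their true labels. Let $v$ be in cluster $a$, and let $t_c$ count the references of cluster $c$ when $v$ arrives. Suppose that $S_v(a)>S_v(b)$ for every $b\ne a$ with $t_a+t_b\ge1$. Then $v$ joins the machine of its cluster if $t_a\ge1$, and an empty machine if $t_a=0$. Both outcomes are correct.

For such a $b$, let $X=S_v(b)-S_v(a)$. Then
\[
\log\Prob{X\ge0}\le\log\E e^{X/2}\le\sum_{w\in W}\big(\E F^{1/2}_{ab\Psi(w)}(\pi_w^\tau)-1\big).
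\]
Each summand is $O(\theta)$ and depends only on $\Psi(w)$. By \eqref{eq:avg} and Lemma~\ref{lem:growth}(a), the average of its $k$ possible values is $-\Omega(\theta^2(t_a+t_b))$. The imbalance of $W$ contributes $o(m\theta^2)$. So for large $n$,
\[
\Prob{X\ge0}\le\exp\big(-c_0m\theta^2(t_a+t_b)\big),
\]
with a constant $c_0>0$ that does not depend on $C$. If $i$ members of cluster $a$ precede $v$, then $t_a+t_b\ge\max\{1,\min\{i,J\}\}$. The probability of any mistake is therefore at most
\[
k^2\Big(2\sum_{i\ge1}e^{-c_0m\theta^2i}+ne^{-c_0m\theta}\Big).
\]
This is $o(1)$ for large $C$, since $m\theta^2\to\infty$ and eventually $m\theta\ge\min\{\sqrt n,\,C\gamma\log n\}$.

{\bf Running time.} We store the vectors $\ell_w^\tau$ for $w\in W_0$. Scoring a vertex and updating these vectors both take $O(m)$ time.
\end{proof}

\subsection{Classification with a buffer}
\label{sec:buffered}

We now assume the hypotheses of Theorem~\ref{thm:main}. The following procedure computes scores before any true label is known. It spends a fraction $\eta=L^{-1/2}$ of the data on a rough labeling and keeps the rest for scoring.

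\medskip\noindent
\framebox{\begin{minipage}{0.96\linewidth}
{\bf Procedure} \textsc{Seed}$(T)$, run when $T$ vertices have arrived.
\begin{enumerate}
\item Form a symmetric $T\times T$ matrix $\hat Y$ with unit diagonal, as follows.

\emph{Backward.} Mark each pair in $[T]$ independently with probability $\eta$. Put $\hat Y_{uv}=\frac{2A_{uv}-p-q}{\eta(p-q)}$ on marked pairs and $\hat Y_{uv}=0$ on the others.

\emph{Incidence.} Draw a random set $Z$ of $m=\eta n$ vertices outside $[T]$, and mark all pairs between $[T]$ and $Z$. For $u\ne v$ put
\[
\hat Y_{uv}=\frac{2k}{m(p-q)^2}\sum_{w\in Z}(A_{uw}-q)(A_{vw}-q)-1 .
\]
\item Maximize $\langle\hat Y,\Gamma\rangle$, up to additive error $1$, over positive semidefinite matrices $\Gamma$ with unit diagonal and nonnegative entries.
\item For $c=1,\dots,k$, pick a random unlabeled $u\in[T]$ and give label $c$ to all unlabeled $v$ with $\Gamma_{uv}>1/2$. Label the rest arbitrarily. Call the result $\tau$.
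\item Score a vertex $v$, now or when it arrives, as follows.

\emph{Backward.} The witnesses are the $w\in[T]\setminus\{v\}$ with $\{v,w\}$ unmarked. Their beliefs are $e_{\tau(w)}$.

\emph{Incidence.} The witnesses are the $w\notin[T]\cup Z\cup\{v\}$. Their beliefs are computed from the restriction of $\tau$ to $[T]\setminus\{v\}$.
\end{enumerate}
\end{minipage}}
\medskip

By Fact~\ref{fact:hoef} and a union bound, \whp\ the sets $[t]$ with $t\ge\Ba$ are balanced, uniformly in $t$. We condition on such a $\Psi$ for the rest of this subsection.

\begin{lemma}
\label{lem:seed}
Let $\Ba\le T\le(1+\eps)\Bs$. Then \whp\ the labeling $\tau$ has $o(T)$ errors, after renaming the labels. Moreover, \whp\ the coins of the procedure and the entries of $A$ on marked pairs are such that, conditionally on them,
\begin{equation}
\label{eq:seedmgf}
\log\E\exp\big(s\,(S_v(b)-S_v(\Psi(v)))\big)=-\Lambda_T(s)+o(L)
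\end{equation}
for each fixed $s$, uniformly in $v$ and $b\ne\Psi(v)$.
\end{lemma}

\begin{proof}
Let $Y_{uv}=1$ if $\Psi(u)=\Psi(v)$, and $Y_{uv}=-1$ otherwise. We first show that $\|\hat Y-Y\|=o(T^2)$ \whp. By Markov's inequality it is enough to bound the expectation.

In a backward stream, the entries of $\hat Y-Y$ above the diagonal are independent and centered, with variance $O(1/(\eta\theta))$. Fact~\ref{fact:rows}, applied to the two triangular parts, gives
\[
\E\|\hat Y-Y\|=O\big(T^2(\eta\theta T)^{-1/2}\big)=O(T^2L^{-1/4}).
\]

In an incidence stream, condition on $Z$, which is balanced \whp. Note that $mT\theta^2=\Theta(\sqrt L)$ and $m\theta=\Omega(\sqrt{\log n})$ both tend to infinity. For $u\in[T]$ and $w\in Z$, write
\[
A_{uw}-q=(p-q)\One{\Psi(u)=\Psi(w)}+N_{uw}.
\]
The $N_{uw}$ are independent and centered, with variance at most $p$. Expand the product in $\hat Y_{uv}$. The deterministic part gives $Y_{uv}+o(1)$. The two mixed terms have expected absolute value $O((m\theta)^{-1/2})=o(1)$. What remains is $2kQ/(m(p-q)^2)$, where $Q$ is $NN^\top$ with its diagonal set to zero. Let $\zeta=\E\|Q\|$.

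For $I\subseteq[T]$, let $Q_I$ keep only the entries of $Q$ in $I\times I^c$. The average of $Q_I$ over all $I$ is $Q/4$, so $\zeta\le4\max_I\E\|Q_I\|$. Fix $I$ and condition on the rows of $N$ outside $I$. The rows of $Q_I$ are then independent. The inner product of any of them with $y\in\{\pm1\}^T$ has second moment at most
\[
p\sum_{w\in Z}\Big(\sum_{v\notin I}y_vN_{vw}\Big)^2 .
\]
The maximum of this expression over $y$ is at most $p(\|N\|_F^2+\|Q\|)$, whose mean is at most $p(Tmp+\zeta)$. Also $\E\|Q_I\|_F^2\le T^2mp^2$. Fact~\ref{fact:rows} and Jensen's inequality give
\[
\zeta=O\Big(T\sqrt{p(Tmp+\zeta)}+T^{3/2}p\sqrt m\Big),\qquad\text{so}\qquad\zeta=O\big(T^{3/2}p\sqrt m+T^2p\big).
\]
Dividing by $m(p-q)^2=\Theta(m\theta p)$ leaves $O\big(T^2(mT\theta^2)^{-1/2}+T^2(m\theta)^{-1}\big)=o(T^2)$, as required.

Next, the matrix $\Gamma^*_{uv}=\One{\Psi(u)=\Psi(v)}$ is feasible in Step 2, and feasible matrices have entries in $[0,1]$. By Fact~\ref{fact:groth},
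\[
\sum_{u,v}|\Gamma_{uv}-\Gamma^*_{uv}|=\langle Y,\Gamma^*-\Gamma\rangle\le\langle Y-\hat Y,\Gamma^*-\Gamma\rangle+1\le4\|\hat Y-Y\|+1=o(T^2).
\]
So for all but $o(T)$ vertices $u$, the set $\{v:\Gamma_{uv}>1/2\}$ differs from the cluster of $u$ within $[T]$ in $o(T)$ places. By induction on $c$, \whp\ the vertex picked in round $c$ of Step 3 is of this kind and lies in a new cluster. Hence $\tau$ has $o(T)$ errors.

The labeling depends only on the coins and the marked pairs, while the scores read only unmarked pairs. So after conditioning, $\tau$ is a fixed labeling. In a backward stream, \whp\ every vertex lies in $o(T)$ marked pairs by Fact~\ref{fact:hoef}, so each witness set is balanced and has size $(1-o(1))T$. In an incidence stream, each witness set omits only $o(n)$ vertices. Lemma~\ref{lem:mgf} now gives \eqref{eq:seedmgf}, because $\mu T=\Theta(L)$.
\end{proof}

The partitioner uses these scores until it can empty the buffer. After that it treats its own assignments as true labels.

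\medskip\noindent
\framebox{\begin{minipage}{0.96\linewidth}
{\bf Algorithm 2.} Let $\Ta=(1+\eps)\Ba$ and $\Ts=(1+\eps)\Bs$.
\begin{enumerate}
\item \emph{Scheduled version.} Buffer the first $\Ts$ vertices.

\emph{Adaptive version.} Buffer the first $\Ta$ vertices and run \textsc{Seed}$(\Ta)$. Score each $v\le\Ts$ at time $\max\{v,\Ta\}$. If one score exceeds all the others by at least $(1+\eps')L$, place $v$ on that machine. Otherwise keep $v$ in the buffer.
\item At time $\Ts$, run \textsc{Seed}$(\Ts)$ with new coins and label each $v\le\Ts$ by its highest score. Rename the labels to agree with the assignments already made, and empty the buffer accordingly.
\item For $t\ge\Ts$, place vertex $v=t+1$ on arrival on a machine of highest score. The scores use the assignment $\tau$ of the first $j=\min\{t,\Tm\}$ vertices.

\emph{Backward.} Take $W=[j]$ and the beliefs $e_{\tau(w)}$.

\emph{Incidence.} Take $W=V\setminus([j]\cup\{v\})$ and the beliefs $\pi_w^\tau$.
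\end{enumerate}
If the buffer overflows or a step cannot be carried out, assign arbitrarily.
\end{minipage}}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
{\bf Correctness.} We bound the failure probability of each step separately, so no independence between steps is needed. Write $X=S_v(b)-S_v(\Psi(v))$ for $b\ne\Psi(v)$.

In the adaptive Step 1, a wrong placement requires $X\ge(1+\eps')L$ for some $b$. By \eqref{eq:seedmgf} with $s=1$, this has probability at most $e^{-(1+\eps'-o(1))L}$. There are $\Ts=O(Le^L)$ vertices, so \whp\ no placement is wrong.

A vertex stays in the buffer only if $X>-(1+\eps')L$ for some $b$. For a small fixed $s>0$, \eqref{eq:seedmgf}, \eqref{eq:taylor} and \eqref{eq:margin} bound the probability of this by
\[
k\exp\big(s(1+\eps')L-\Lambda_{\Ta}(s)+o(L)\big)\le k\exp\big(-s\eps'L+O(s^2L)+o(L)\big)=o(1).
\]
By Markov's inequality, \whp\ only $o(\Ts)=o(\Ta)$ vertices stay. So the buffer never holds more than $\Ta$ vertices.

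In Step 2, \eqref{eq:seedmgf} with $s=1/2$ and \eqref{eq:margin} give $\Prob{X\ge0}\le e^{-(1+2\eps'-o(1))L}$. So \whp\ all $\Ts$ labels are correct up to renaming. They are then consistent with the correct assignments from Step 1.

In Step 3, until the first mistake, $\tau$ agrees with $\Psi$ up to renaming. It therefore suffices to consider scores computed from the true labels. Lemma~\ref{lem:mgf} gives $\Prob{X\ge0}\le e^{-(1-o(1))H(j)}$, uniformly in $t$. By \eqref{eq:incr} and \eqref{eq:margin},
\[
\sum_{\Ts\le t<\Tm}e^{-(1-o(1))H(t)}\le O(1/\mu)\,e^{-(1+2\eps'-o(1))L}=o(1).
\]
If any vertices remain after that, then $\Tm<n$ and $H(\Tm)\ge(1+\gamma/2)\log n$. Their total error probability is at most $kn\,e^{-(1-o(1))H(\Tm)}=o(1)$.

{\bf Running time.} In a backward stream, Steps 1 and 2 take time polynomial in $\Ts=O(\theta^{-1}\log(1/\theta))$. Step 3 takes $O(\Tm)=O(\theta^{-1}\log n)$ time per vertex. In an incidence stream, all steps and the computation of the thresholds take time polynomial in $n$, and $n\le\theta^{-2}$ for large $n$.
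\end{proof}

\subsection{Optimality of the buffer}
\label{sec:lower}

We stop the stream at a time $T$ when many vertices must already have been placed, and show that the data cannot determine all their clusters. Let $\bx$ be the restriction of $\Psi$ to $[T]$, and let $\by$ be the entries of $A$ seen by time $T$. We reveal the whole arrival order to the partitioner and fix its coins, so its decisions are functions of $\by$.

It is easier to work in the \emph{independent model}, where the values $\Psi(v)$ are independent and uniform. The next lemma transfers the conclusion to equal cluster sizes. Comparisons of this type are studied in general by Han and Niles-Weed \cite{HN24}; a direct argument is enough here.

\begin{lemma}
\label{lem:iid}
Suppose that $n-T=\Omega(n)$ in a backward stream, or that $T=o(n)$ and $\theta T=O(1)$ in an incidence stream. If an event determined by $(\bx,\by)$ has probability $\rho$ in the independent model, then it has probability at most $O(\rho)+o(1)$ in the planted partition model. In an incidence stream with $\theta T\to0$, the bound is $\rho+o(1)$.
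\end{lemma}

\begin{proof}
Consider an incidence stream. Given $\bx$, let $\nu_c$ be the law of the column $(A_{uw})_{u\le T}$ of a vertex $w>T$ in cluster $c$. With $\ell=\ell_w^{\bx}$, Jensen's inequality shows that the total mass of $\min_c\nu_c$ is
\[
\E_{\nu_1}\min_ce^{\ell(c)-\ell(1)}\ge\exp\big(-2\,\E_{\nu_1}|\ell|\big)\ge\exp\big(-C\sqrt{\theta T}\big)=:\alpha
\]
for a constant $C$. So $\nu_c=\alpha\nu+(1-\alpha)\nu_c'$ for probability laws $\nu,\nu_c'$, where $\nu$ does not depend on $c$. Call each $w>T$ \emph{blank} independently with probability $\alpha$. Draw its column from $\nu$ if it is blank, and from $\nu'_{\Psi(w)}$ otherwise. In a backward stream, call every $w>T$ blank and put $\alpha=1$.

Given the blank set, $(\bx,\by)$ is generated from the labels of the other vertices by the same rule in both models. The number of blank vertices is $n'=(1+o(1))\alpha(n-T)$ \whp. The planted partition model is the independent model conditioned on the event $\mathcal B$ that all clusters have equal size. So the ratio of the two laws of the nonblank labels is
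\[
\frac{\Prob{\mathcal B\mid\text{nonblank labels}}}{\Prob{\mathcal B}}\le(1+o(1))\Big(\frac n{n'}\Big)^{(k-1)/2}.
\]
Here we used Stirling's formula: the largest probability of a count vector for $j$ uniform labels is $(1+o(1))k^{k/2}(2\pi j)^{-(k-1)/2}$, attained at the most nearly equal counts. The ratio is $O(1)$. In an incidence stream with $\theta T\to0$ it is $1+o(1)$.
\end{proof}

From now on we work in the independent model. Let $P(\by\mid\bx)$ be the likelihood. Let $\bx^v$ be $\bx$ with the label of $v$ increased by one modulo $k$, and put
\[
R_v=\frac{P(\by\mid\bx^v)}{P(\by\mid\bx)} .
\]
The next lemma allows the set of placed vertices to depend on the data, as it does for an adaptive buffer.

\begin{lemma}
\label{lem:flip}
Let $U\subseteq[T]$ and an assignment of $U$ be functions of $\by$. For every $M>0$, the assignment is correct up to renaming with probability at most $\Prob{\sum_{v\in U}R_v<M}+k!/M$.
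\end{lemma}

\begin{proof}
Fix $\by$ and one of the $k!$ renamings $\tau$ of the assignment. Let $\mathcal X$ be the set of those $\bx$ that equal $\tau$ on $U$ and satisfy $\sum_{v\in U}R_v\ge M$. The map $(\bx,v)\mapsto\bx^v$ is injective on $\mathcal X\times U$, because $v$ is the only vertex of $U$ at which $\bx^v$ differs from $\tau$. Hence
\[
M\sum_{\bx\in\mathcal X}P(\by\mid\bx)\le\sum_{\bx\in\mathcal X}\sum_{v\in U}P(\by\mid\bx^v)\le\sum_{\bx'\in[k]^T}P(\by\mid\bx').
\]
Multiply by $k^{-T}/M$ and sum over $\by$ and the renamings.
\end{proof}

The ratios $R_v$ are given by scores. Let $a=\Psi(v)$ and $b=a+1$ modulo $k$. Let $X_v^{\mathrm{in}}$ be $S_v(b)-S_v(a)$ for the witnesses $[T]\setminus\{v\}$ with beliefs $e_{\Psi(w)}$. Let $X_v^{\mathrm{out}}$ be the same difference for the witnesses $w>T$, with beliefs computed from the true labels of $[T]\setminus\{v\}$. Given $\bx$, the pairs inside $[T]$ and the columns of the vertices $w>T$ are independent. By Bayes' rule,
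\begin{equation}
\label{eq:ratio}
\log R_v=X_v^{\mathrm{in}}\quad\text{(backward)},\qquad
\log R_v=X_v^{\mathrm{in}}+X_v^{\mathrm{out}}\quad\text{(incidence)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $T=(1-\eps/2)\Ba$ in the adaptive case and $T=(1-\eps/2)\Bs$ in the scheduled case. By time $T$ the partitioner has placed a set $U$ of at least $\eps T/2$ vertices. In the scheduled case we take $U$ to be the set fixed in advance. By Lemmas~\ref{lem:iid} and~\ref{lem:flip}, it suffices to show that \whp
\begin{equation}
\label{eq:goal}
\sum_{v\in U}R_v=\Omega(e^{\eps'L/2}).
\end{equation}
Condition on $\Psi$. We may assume that $[T]$ and its complement are balanced.

Call a family of at most $T$ variables $\xi_v$ \emph{negligible} if $\log\E e^{s\xi_v}\le o(L)$ for each fixed real $s$, uniformly in $v$. For such a family, $\max_v|\xi_v|\le\delta L$ \whp\ for every fixed $\delta>0$. This follows from Markov's inequality with $s=\pm2/\delta$ and a union bound, since $T=O(Le^L)$.

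Put $X_v=X_v^{\mathrm{in}}$ in a backward stream and $X_v=X_v^{\mathrm{out}}$ in an incidence stream. In the latter case $\log\E e^{sX_v^{\mathrm{in}}}=O(\theta T)=O(1)$ by Lemma~\ref{lem:calc}(a). So in both cases the differences $\log R_v-X_v$ are negligible. By Lemma~\ref{lem:mgf}, $\log\E e^{sX_v}=-\Lambda_T(s)+o(L)$.

{\bf Adaptive buffers.} For a small fixed $s>0$, \eqref{eq:taylor} and \eqref{eq:margin} give
\begin{align*}
\Prob{X_v\le-(1-\eps')L}&\le\exp\big(-s(1-\eps')L-\Lambda_T(-s)+o(L)\big)\\
&\le\exp\big(-s\eps'L+O(s^2L)+o(L)\big)=o(1).
\end{align*}
So \whp\ all but $o(T)$ vertices of $[T]$ have $R_v\ge e^{-(1-\eps'/2)L}$. However $U$ was chosen, it contains at least $\eps T/4$ of them. Since $T=\Omega(e^L)$, this proves \eqref{eq:goal}.

{\bf Scheduled buffers.} Here \eqref{eq:goal} comes from a few vertices with unusually large $R_v$. To show that they exist, we first make the scores independent. Choose $U'\subseteq U$ inside a single cluster $a$, with $|U'|=T/L=\Theta(e^L)$. For $v\in U'$, define $\tilde X_v$ like $X_v$, with $[T]\setminus U'$ in place of $[T]\setminus\{v\}$.

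The differences $X_v-\tilde X_v$ are negligible. In a backward stream, their logarithmic moment generating function is $O(\theta|U'|)=O(1)$. In an incidence stream, $X_v-\tilde X_v=\sum_{w>T}\xi_w$, where
\[
\xi_w=\log\frac{f_b(A_{vw};\pi_w)}{f_a(A_{vw};\pi_w)}-\log\frac{f_b(A_{vw};\tilde\pi_w)}{f_a(A_{vw};\tilde\pi_w)}
\]
and $\pi_w,\tilde\pi_w$ are the beliefs from the two labeled sets. The $\xi_w$ are independent and bounded. We have $|\xi_w|=O(\frac{p-q}p)|\pi_w-\tilde\pi_w|$ if $A_{vw}=1$, and $|\xi_w|=O(p-q)|\pi_w-\tilde\pi_w|$ otherwise. The entry $A_{vw}$ is independent of both beliefs. So Lemma~\ref{lem:stable}, with $\delta=1/L$ and $F=G_{ab\Psi(w)}$, gives
\[
\E\xi_w^2=O(\theta^2T/L),\qquad|\E\xi_w|=O(\theta^2T/\sqrt L).
\]
For fixed $s$ we have $\log\E e^{s\xi_w}\le s\,\E\xi_w+O(\E\xi_w^2)$. The sum over $w$ is $O(\sqrt L)=o(L)$, as claimed.

Now condition also on all pairs that do not meet $U'$. The variables $\tilde X_v$, $v\in U'$, become independent and identically distributed. Let $\kappa(s)$ be their conditional logarithmic moment generating function. We claim that for each fixed $s$, \whp
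\begin{equation}
\label{eq:quenched}
\kappa(s)=-\Lambda_T(s)+o(L).
\end{equation}
In a backward stream this is Lemma~\ref{lem:mgf}(a). In an incidence stream, $\kappa(s)=\sum_{w>T}\log F_w$, where the variables $F_w=F^s_{ab\Psi(w)}(\tilde\pi_w)=1+O(\theta)$ are independent. The proof of Lemma~\ref{lem:mgf}(b) gives $\sum_w\E(F_w-1)=-\Lambda_T(s)+o(L)$. Lemmas~\ref{lem:calc}(a) and~\ref{lem:stable} give $\sum_w\E(F_w-1)^2=O(n\theta^3T)=o(L)$. Since $\log F_w=F_w-1+O((F_w-1)^2)$, the inequalities of Chebyshev and Markov prove \eqref{eq:quenched}.

Let $\delta=\eps'/2$, and let $\mathbb Q$ be the conditional law of $\tilde X_v$ reweighted by $\exp(\tilde X_v/2-\kappa(1/2))$. Fix a small $s>0$, and suppose that \eqref{eq:quenched} holds at $1/2$ and $1/2\pm s$. By \eqref{eq:taylor},
\[
\mathbb Q\big[|\tilde X_v|>\delta L\big]\le\sum_\pm e^{-s\delta L+\kappa(1/2\pm s)-\kappa(1/2)}\le2e^{-s\delta L+O(s^2L)+o(L)}\le\frac12 .
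\]
Undoing the reweighting and using \eqref{eq:margin}, the conditional probability that $\tilde X_v\ge-\delta L$ is at least
\[
\tfrac12e^{\kappa(1/2)-\delta L/2}\ge e^{-(1-2\eps'+\delta)L}.
\]
The number of such $v\in U'$ is binomial with mean $\Omega(e^{3\eps'L/2})$, and is at least half its mean \whp. By negligibility, \whp\ each of them has $R_v\ge e^{-2\delta L}=e^{-\eps'L}$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(b)]
Let the buffer have constant size $B$, and take $T=B+2$. Let $R_{v,b}$ be the likelihood ratio for changing the label of $v$ to $b$. Formula \eqref{eq:ratio} holds for every $b\ne\Psi(v)$. So Lemmas~\ref{lem:calc}(a) and~\ref{lem:stable}, with $s=-1$, give
\[
\E R_{v,b}^{-1}\le\exp\big(O(\theta T+n\theta^2T)\big)=O(1).
\]
Hence there is a constant $c_1>0$ such that, with probability at least $1/2$, all these ratios are at least $c_1$.

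At time $T$ at least two vertices have been placed. Let $u<v$ be the two that arrived first. Let $\mathcal E$ be the event that they share a machine if and only if they share a cluster. Fix $\by$. Whenever $\bx$ makes $\mathcal E$ true, some change of the label of $v$ makes it false, and each resulting labeling arises from at most $k$ labelings $\bx$. Therefore
\[
k\,(1-\Prob{\mathcal E})\ge c_1\big(\Prob{\mathcal E}-\tfrac12\big),
\]
so $\Prob{\mathcal E}\le1-\Omega(1)$. Since $\theta T\to0$, Lemma~\ref{lem:iid} gives the same bound in the planted partition model.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The buffer needed for exact recovery is the time at which a single exponent reaches $\log(1/\mu)$. The exponent is a Hellinger distance when the deadlines are fixed in advance, and a Kullback--Leibler divergence when the partitioner chooses which vertices wait. In the regimes of Corollary~\ref{cor}, this choice saves exactly a factor of four.

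Our analysis assumes that $k$ is constant, that $p/q$ is bounded, and that $p$ and $q$ are known. It would be useful to remove these assumptions, to find the best adaptive buffer under adversarial order when $\mu\to0$, and to test the margin rule of Algorithm~2 on real graphs.

\end{document}
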